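# Minimizing disagreement with convex polygons in near-cubic time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ weighted points in the plane, we find an intersection of $k$ halfplanes of maximum weight in $O(kn^3\log^3 n)$ time. This solves the minimizing disagreement problem for convex $k$-gons exactly. The earlier bounds were $O(n^{2k-1}\log n)$, by Dobkin and Gunopulos, and $O(kn^6)$, by Fischer and Kwek. For unions of a constant number $m$ of possibly overlapping $k$-gons we obtain $O(k^m n^{4m}\log^{4m} n)$ in place of $O(n^{2mk-1}\log n)$. The same bound holds for every Boolean combination of $m$ such polygons. The algorithms are deterministic, accept real weights and collinear points, and take $k$ as part of the input.

## 1 The Minimizing Disagreement Problem

A learner that receives noisy examples cannot expect any hypothesis to fit them all. Its natural goal is a hypothesis that misclassifies as few examples as possible, and finding one is the *minimizing disagreement problem*. For a class of finite VC-dimension, an efficient solution yields an efficient agnostic PAC-learner ([Ha], [KSS]). Convex polygons and their unions are among the simplest classes beyond halfplanes, yet the known exact algorithms for them have large exponents.

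The problem is conveniently stated in terms of discrepancy ([DGM]). Let $S=\{p_1,\dots,p_n\}$ be a planar point set with real weights $\chi_1,\dots,\chi_n$. The *bichromatic discrepancy* of a region $P$ is
$$\Delta(P)=\sum_{p_i\in P}\chi_i .$$
If positive examples weigh $+1$ and negative ones $-1$, maximizing $\Delta$ minimizes the number of errors. A *$k$-gon* is an intersection of at most $k$ closed halfplanes. It may be unbounded, and its vertices may lie anywhere.

The main theorem of Dobkin and Gunopulos ([DG], Theorem 1) maximizes $\Delta$ over unions of $m$ $k$-gons in $O(n^{\min(m\alpha-1,\,2mk-1)}\log n)$ time. There $m$ and $k$ are constants, $S$ is in general position, and $\alpha$ is the VC-dimension of $k$-gons on $S$. By the Erdős–Szekeres theorem, $\alpha=2k+1$ once $n$ is large, so the exponent is $2mk-1$. For one $k$-gon, Fischer and Kwek ([FK]) obtained $O(kn^6)$. Eden, Glinskih and Raskhodnikova ([EGR]) record these as the best earlier bounds, and give an algorithm with additive error $\epsilon n$ that runs in $\tilde O(\epsilon^{-2k}+n^2)$ time. Regions bounded by two lines are studied in [GHPSS].

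Cubic bounds are known when the vertices must belong to $S$ ([EORW]), and when the number of edges is unrestricted, so that they may be assumed to ([BDLPUV]; see also [F]). Chi ([Chi]) gives faster algorithms for largest and empty convex subsets, and studies graphs whose paths represent all convex polygons with vertices in $S$. In our problem a vertex is the crossing of two lines, each with about $n^2$ combinatorially different placements. We show that this freedom costs only logarithmic factors over the bound of [EORW].

| Hypotheses | Earlier exact bound | This paper |
|---|---|---|
| triangles | $O(n^5\log n)$ [DG] | $O(n^3\log^3 n)$ |
| $k$-gons, $k\ge4$ | $O(kn^6)$ [FK] | $O(kn^3\log^3 n)$ |
| unions of $m\ge2$ $k$-gons, $k\ge 3$ | $O(n^{2mk-1}\log n)$ [DG] | $O(k^mn^{4m}\log^{4m}n)$ |

In §2 we build a graph of near-quadratic size whose walks describe all convex chains. In §3 we show that $O(n\log n)$ guesses suffice to close two chains into a polygon, and prove the bound for $k$-gons (Theorem 1). In §4 we run $2m$ copies of the graph together and prove the bound for unions (Theorem 2).

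We work on the real RAM. After merging coincident points and applying a shear, we have $p_i=(x_i,y_i)$ with $x_1<\dots<x_n$. We identify points with their indices.

## 2 The maximum bichromatic discrepancy of convex chains

Regard a non-vertical line $\ell$ as a function of $x$. Its *sign vector* is $A(i)=\operatorname{sgn}(\ell(x_i)-y_i)$. A sign vector with exactly one zero is a *side*, and the index $t(A)$ of the zero is its *anchor*.

In the dual plane the line $y=\mu x+\nu$ is the point $(\mu,\nu)$, and $p_i$ is the line $\mu x_i+\nu=y_i$. Sign vectors correspond to the faces of all dimensions of this arrangement, and sides to its edges. Thus any $c$ points have $O((c+1)^2)$ sign vectors.

A *position* is a multiple of $1/2$. The abscissa $x_i$ has position $i$, and those strictly between $x_i$ and $x_{i+1}$ have position $i+\frac12$, where $x_0=-\infty$ and $x_{n+1}=+\infty$. For $A,A'\in\{-1,0,1\}^n$ and a position $\tau$, write $A\preceq_\tau A'$, or $A'\succeq_\tau A$, if
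$$A(i)\ge A'(i)\ \text{ for all } i\le\tau,\qquad A(i)\le A'(i)\ \text{ for all } i\ge\tau .$$
This relation is transitive. It holds for the sign vectors of two lines that cross at position $\tau$, if the first has the smaller slope.

An *upper chain* is a sequence of sides $A_1,\dots,A_a$ for which there are positions $\tau_c$ with
$$t(A_c)\le\tau_c\le t(A_{c+1}),\qquad A_c\succeq_{\tau_c}A_{c+1}\qquad(1\le c<a).$$
Its *profile* is the vector $U=\min_c A_c$. Put $\tau_0=0$ and $\tau_a=n+1$. If $\tau_{c-1}\le i\le\tau_c$, the sequence $A_1(i),\dots,A_a(i)$ is nonincreasing up to its $c$-th term and nondecreasing afterwards. Hence
$$U(i)=A_c(i)\qquad\text{for }\tau_{c-1}\le i\le\tau_c. \tag{1}$$
A *lower chain* $D_1,\dots,D_b$ is defined with $\preceq$ in place of $\succeq$. Its profile $L=\max_c D_c$ satisfies the analogue of (1).

Choose any lines with the sign vectors of an upper and a lower chain. The polygon below the former and above the latter contains $p_i$ exactly when $U(i)\ge0\ge L(i)$. The first lemma shows that these polygons suffice. Call a $k$-gon *tight* if its defining lines are non-vertical and pairwise non-parallel, and each contains exactly one point of $S$, which lies in the $k$-gon.

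**Lemma 1** *Every $k$-gon that meets $S$ contains the same points of $S$ as some tight $k$-gon. The lines bounding a tight $k$-gon from above, if any, form an upper chain in order of decreasing slope. Those bounding it from below form a lower chain in order of increasing slope.*

**Proof** Let $Y\neq\emptyset$ be the set of points in the $k$-gon. Enlarge each halfplane slightly so that its boundary avoids $S$. Then perturb the boundaries so that none is vertical, parallel to another, or parallel to a line through two points of $S$. Finally translate each inward until it touches $Y$. These steps preserve $Y$ and produce a tight $k$-gon.

For consecutive upper lines, $\ell_c-\ell_{c+1}$ is increasing. It is at most $0$ at the anchor of $\ell_c$ and at least $0$ at the anchor of $\ell_{c+1}$, because both anchors lie in the polygon. So the crossing position of the two lines serves as $\tau_c$. The lower lines are symmetric. □

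There can be about $n^4$ pairs of consecutive sides. We will route all of them through a near-quadratic number of intermediate vectors. Our tool is the hierarchical cutting theorem of Chazelle ([C]):

*There is a constant $r>1$ such that, for any $n$ lines, one can build in $O(n^2)$ time a tree of bounded degree with the following properties. Its nodes, called cells, are closed and possibly unbounded triangles. The root is the plane, and the children of a cell tile it. At depth $d$ there are $O(r^{2d})$ cells, and the interior of each meets at most $n/r^d$ lines. The depth is $\log_r n+O(1)$, and no line meets the interior of a leaf.*

(The last property is obtained by splitting each cell of the final $(1/n)$-cutting along its remaining line.)

Apply this theorem to the dual lines. For a cell $X$, let $T_X$ be the set of points whose dual line meets the interior of $X$ or contains an edge of $X$. At depth $d$ we have $|T_X|\le n/r^d+3$. Any other dual line meets $X$ at most in a corner. Let $X^-$ be the convex set obtained by deleting the corners of $X$. Then the sign vectors of all points of $X^-$ agree, and are nonzero, outside $T_X$.

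For each side $A$ fix a *representative* $\ell_A$, a line with sign vector $A$ whose dual point is not a corner of any cell.

A *frame* is a pair $(X,e)$, where $X$ is a cell with $T_X\ne\emptyset$ and $e$ is an edge of a child of $X$. If $X$ is a leaf, $e$ is an edge of $X$ itself. For a given frame we write $T=T_X$ and $s=|T|+1$. Each cell has $O(1)$ frames, so summing over the depths gives
$$\sum_{\text{frames}}s^2=O(n^2\log n),\qquad \sum_{\text{frames}}s^3=O(n^3). \tag{2}$$
A side $A$ *belongs* to the frame if the dual point of $\ell_A$ is in $X$. In that case $t(A)\in T$, and $A$ is determined by its restriction to $T$. The frame *separates* two sides if both belong to it and the closed dual segment between their representatives meets $e$.

List the sign vectors that occur along $e\cap X^-$, in order. Each coordinate is monotone along this list. Where several coordinates change together, insert vectors that change them one at a time. We obtain a sequence $G_0,\dots,G_g$ with $g\le2|T|$, monotone in each coordinate, whose consecutive terms differ in exactly one coordinate.

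Let $\Theta=T\cup(T+\frac12)$. A *joint* of the frame is a pair $(G_j,\tau)$ with $\tau\in\Theta$. Joints of different frames are regarded as distinct. Below, $\lhd$ stands for either $\preceq$ or $\succeq$.

**Lemma 2** *Any two sides $A,A'$ are separated by some frame. If moreover $A\lhd_\tau A'$ and $\tau\ge t(A)$, then this frame has a joint $(G,\tau')$ with $A\lhd_{\tau'}G\lhd_{\tau'}A'$, where $\tau'$ compares with each of $t(A)$ and $t(A')$ exactly as $\tau$ does.*

**Proof** Take a deepest cell $X$ containing both dual points. If $X$ is a leaf, the dual point of $\ell_A$ lies on an edge of $X$, because it lies on a dual line. Otherwise some child contains it and not the other dual point, so the segment meets an edge of that child. This gives the frame.

The meeting point is a convex combination of the two dual points. Its sign vector is therefore a term $G$ of the sequence that lies between $A$ and $A'$ in every coordinate. Hence $A\lhd_\tau G\lhd_\tau A'$.

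If $\tau\in T$, put $\tau'=\tau$. Otherwise put $\tau'=i+\frac12$, where $i$ is the largest element of $T$ below $\tau$; it exists since $t(A)\in T$. Then $\tau'$ compares with every element of $T$ as $\tau$ does. Both anchors are in $T$, and the three vectors agree outside $T$. □

Next we connect sides to joints without listing all compatible pairs. In a *timed graph* each node has a position as its *time*. An arc leads from a time $t$ to a time $t'\ge t$ and carries a sign vector $A$. It *spells* the symbols $A(i)$ for the indices $i\in(t,t']$. A walk spells the concatenation of what its arcs spell. The *size* of a graph is its number of nodes and arcs.

**Lemma 3** *In $O(n^3\log^2n)$ time we can build acyclic timed graphs $\mathrm{Out}(\lhd)$ and $\mathrm{In}(\lhd)$ of size $O(n^2\log^2 n)$. Each has a node of time $t(A)$ for every side $A$ and a node of time $\tau$ for every joint $(G,\tau)$, and the following holds.*

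1. *$\mathrm{Out}(\lhd)$ has a path from $A$ to $(G,\tau)$ if and only if $A$ belongs to the frame of the joint, $t(A)\le\tau$, and $A\lhd_\tau G$. Every such path spells $A$ on $(t(A),\tau]$.*
2. *$\mathrm{In}(\lhd)$ has a path from $(G,\tau)$ to $A$ if and only if $A$ belongs to the frame of the joint, $\tau\le t(A)$, and $G\lhd_\tau A$. Every such path spells $A$ on $(\tau,t(A)]$.*

*In $\mathrm{Out}(\lhd)$ no arc enters a side or leaves a joint. In $\mathrm{In}(\lhd)$ no arc leaves a side or enters a joint.*

**Proof** We build $\mathrm{Out}(\lhd)$ one frame at a time. The joints of a frame form a grid $\Theta\times\{0,\dots,g\}$. Form a quadtree on it by repeatedly halving both ranges, down to single joints. For a rectangle $R=[\tau^-,\tau^+]\times[j^-,j^+]$ of the quadtree, let
$$C(R)=\{i\in T:\tau^-\le i\le\tau^+\}\ \cup\ \{i: G_{j^-}(i)\ne G_{j^+}(i)\}.$$
This set equals $T$ at the root, and it can only shrink from a rectangle to a child.

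The relation $A\lhd_\tau G_j$ imposes one condition on each $A(i)$. For a side belonging to the frame, the conditions outside $T$ hold automatically. For $i\in T\setminus C(R)$ the condition is the same at all joints of $R$, since neither $G_j(i)$ nor the comparison of $i$ with $\tau$ varies over $R$.

Say that a side $A$ belonging to the frame *survives* in $R$ if it meets the conditions on $T\setminus C(R)$ and $t(A)\le\tau^+$. Its *state* is then $(R,A|_{C(R)})$, with time $\max(t(A),\tau^-)$. The state determines the following.

- It determines its time, because an anchor in $[\tau^-,\tau^+]$ is visible as a zero of $A|_{C(R)}$.
- It determines $A(i)$ for every index $i\in[\tau^-,\tau^+]$, because the values outside $T$ are fixed by the frame.
- For each child $R'$, it determines whether $A$ survives in $R'$, and with which state. Indeed, the new tests involve only the time and the indices in $C(R)\setminus C(R')$.

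Create one node for each state that occurs. Join every side belonging to the frame to its state at the root, and every state to its states in the children. At a leaf $R$, join a state to the joint of $R$ if the remaining conditions, those on $C(R)$, hold. Only arcs between states can advance the time. Let each of them carry an arbitrary side that has the parent state.

By induction, every path from $A$ into this frame visits only states of $A$. Each arc between states spells indices inside the range $[\tau^-,\tau^+]$ of its parent rectangle, so it spells the symbols of $A$. If the path reaches $(G,\tau)$, then $t(A)\le\tau$ and all conditions have been tested. Conversely, if $t(A)\le\tau$ and $A\lhd_\tau G$, then $A$ survives in every rectangle containing this joint and passes the last test. This proves statement 1.

For statement 2, use the conditions of $G_j\lhd_\tau A$. Require $t(A)\ge\tau^-$ for survival, give the state the time $\min(t(A),\tau^+)$, and reverse all arcs. The same argument applies to a path read backwards from $A$.

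It remains to count. The quadtree has $O(\log s)$ levels, and $2^d=O(s)$ at each depth $d$. At depth $d$ there are at most $4^d$ rectangles, each with $|C(R)|=O(s/2^d)$ and hence with $O(s^2/4^d)$ states. So a frame contributes $O(s^2\log s)$ nodes and arcs, and (2) gives the size bound.

The representatives and frames can be computed directly in $O(n^3\log n)$ time. We generate the states from the root down, keep one witness side for each, and merge duplicates by radix sorting. This takes $O(n)$ time per arc. □

**Lemma 4** *In $O(n^3\log^2 n)$ time we can build a timed graph $\Gamma^+$ of size $O(n^2\log^2n)$, with a source of time $0$, a sink of time $n+1$, and a node for each side. The sequences of sides visited by its source-to-sink walks are exactly the upper chains, and each such walk spells the profile of its chain. Every cycle contains a side. There is a corresponding graph $\Gamma^-$ for lower chains.*

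**Proof** Glue $\mathrm{Out}(\succeq)$ and $\mathrm{In}(\succeq)$ along their sides and joints. For each side $A$ add an arc from the source and an arc to the sink, both carrying $A$.

Between consecutive sides $A,A'$, a walk passes through one joint $(G,\tau)$. Lemma 3 gives $t(A)\le\tau\le t(A')$ and $A\succeq_\tau G\succeq_\tau A'$. So the sides form an upper chain, and by (1) the walk spells its profile. Conversely, Lemma 2 supplies a suitable joint between any two consecutive sides of an upper chain. The graph is acyclic once the sides are deleted. For $\Gamma^-$ use $\preceq$. □

Suppose the arcs of such a graph have weights. Pairing each node with the number of sides visited makes the graph acyclic. So in time $O(k)$ times the size, we can find the heaviest walk from the source to every node with at most $a$ sides, for all $a\le k$.

Give an arc of $\Gamma^+$ the total weight of the indices at which it spells $0$ or $1$. Then a heaviest walk is a best $k$-gon bounded only from above. Polygons bounded only from below are symmetric. These two cases take $O(n^3\log^2n+kn^2\log^2 n)$ time.

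## 3 The maximum bichromatic discrepancy of $k$-gons

A general polygon has two chains. We let them meet at a joint on the right. Their interaction on the left is described by the following function of two sides. If $D(t(A))\le0\le A(t(D))$, put
$$\kappa(A,D)=\sum_{\substack{i<\min(t(A),\,t(D))\\ A(i)<0<D(i)}}\chi_i .$$
Otherwise put $\kappa(A,D)=-\infty$.

**Lemma 5** *Let $A_1,\dots,A_a$ be an upper chain and $D_1,\dots,D_b$ a lower chain, with profiles $U$ and $L$. Suppose that $\kappa(A_1,D_1)$ is finite, and that $A_a\preceq_\tau D_b$ for some $\tau\ge\max(t(A_a),t(D_b))$. Then a polygon $P$ defined by the two chains satisfies*
$$\Delta(P)=\kappa(A_1,D_1)+\sum_{i\le\tau,\ U(i)\ge0}\chi_i-\sum_{i\le\tau,\ L(i)>0}\chi_i . \tag{3}$$

**Proof** Let $\lambda=\min(t(A_1),t(D_1))$ and $\rho=\max(t(A_a),t(D_b))$. By (1), the pair $(U,L)$ agrees with $(A_1,D_1)$ at indices up to $\lambda$, and with $(A_a,D_b)$ at indices from $\rho$ on.

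For $i>\tau$ we have $U(i)\le L(i)$, and both are nonzero. So $p_i\notin P$. For the other indices we use the identity of indicators
$$[U(i)\ge0\ge L(i)]=[U(i)\ge0]-[L(i)>0]+[U(i)<0<L(i)].$$
The last term, weighted and summed over $i<\lambda$, gives $\kappa(A_1,D_1)$. We show that it vanishes for $\lambda\le i\le\tau$.

For $\rho\le i\le\tau$ we have $U(i)\ge L(i)$, so it vanishes there. At $i=\rho$ one of the two values is zero, hence $p_\rho\in P$. Since $\kappa(A_1,D_1)$ is finite, also $p_\lambda\in P$. By convexity, $P$ meets the vertical line through $p_i$ whenever $\lambda\le i\le\rho$. Such a point cannot be both strictly above an upper line and strictly below a lower line. □

Only $\kappa$ prevents us from optimizing the two chains separately. Guessing $A_1$ would remove the difficulty at the cost of a factor $n^2$. The next lemma reduces the number of guesses to nearly linear.

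A *certificate* for an ordered pair of lines assigns to every point one of the two lines, and prescribes the sign of that line at that point. Each line can be checked against a certificate without knowing the other. The notion is analogous to the separation of cliques from stable sets in [Y]. The boxes in the proof are those of a range tree ([B]).

**Lemma 6** *Let $Q$ be a set of fewer than $s$ points with distinct abscissae, where $s\ge2$. In $O(s^2\log s)$ time we can list $O(s\log s)$ certificates with the following property. If $\ell$ has slope at least $0$, $\ell'$ has slope at most $0$, and each contains at most one point of $Q$, then $(\ell,\ell')$ obeys a listed certificate.*

**Proof** Assume $Q\ne\emptyset$. The list will depend only on the horizontal and vertical orders of $Q$, with vertical ties broken by abscissa. To prove that it works for a given pair, first rotate the lines slightly so that their slopes are strictly positive and strictly negative. This can be done without changing their signs, since each contains at most one point. Then apply a small shear $(x,y)\mapsto(x,y+\eta x)$ with $\eta>0$, which realizes the tie-breaking.

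Divide the plane recursively into vertical slabs, halving the number of points each time, until every slab holds one point. Cut each slab of this tree into boxes by a horizontal segment just above each of its points except the highest. Use the same height for a given point in all slabs. There are $O(s\log s)$ boxes, each holding one point. We may place the cuts so that the lines avoid all corners of boxes and their crossing $z$ lies on no cut.

The boxes containing $z$ form a sequence, from the root slab to a leaf slab. Along it the horizontal range shrinks and the vertical range grows or stays the same. Each box has at most two possible successors, one in each child slab.

Call a box of the sequence *wide* if neither its left nor its right wall is met by both lines. Call it *tall* if neither its top nor its bottom wall is met by both lines. An absent wall is met by neither. Thus the first box is wide and the last is tall.

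A box that is not tall is wide. Indeed, if both lines meet the top, then $\ell$ misses the right wall and $\ell'$ misses the left wall. If both meet the bottom, then $\ell$ misses the left wall and $\ell'$ misses the right wall.

Let $B'$ be the first tall box. Let $B$ be its predecessor, or $B=B'$ if it has none. Then $B$ is wide. Record the following data:

- the pair $(B,B')$;
- for each vertical wall of $B$ and each horizontal wall of $B'$, one of the two lines that misses it;
- the signs of $\ell$ at the at most two points in $B\cup B'$.

There are $O(s\log s)$ possible records. We claim that the record determines the sign of one of the lines at every other point $q$.

Suppose $q$ lies in the vertical range of $B$ and to its right. The line recorded for the right wall passes through $z\in B$, so it misses the entire half-strip to the right of $B$. Hence $q$ is below that line if it is $\ell$, and above it if it is $\ell'$. The same reasoning handles the half-strip to the left of $B$ and the half-strips above and below $B'$.

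Any remaining point lies outside both the vertical range of $B$ and the horizontal range of $B'$. We therefore know which open quadrant about $z$ contains it. It is above $\ell$ in the upper left quadrant, below $\ell$ in the lower right, above $\ell'$ in the upper right, and below $\ell'$ in the lower left.

So each possible record yields a certificate in $O(s)$ time, and the true record yields one that $(\ell,\ell')$ obeys. □

**Lemma 7** *For a given frame, we can compute in $O(s^3\log s)$ time a list of $O(s\log s)$ pairs $(u,v)$ of functions, from the sides belonging to the frame to $\mathbb R\cup\{-\infty\}$, such that:*

1. *whenever $u(A)+v(D)$ is finite, it equals $\kappa(A,D)$;*
2. *if the frame separates $A$ and $D$, and $\kappa(A,D)$ is finite, then $u(A)+v(D)$ is finite for some listed pair.*

**Proof** Suppose first that the edge $e$ of the frame is not vertical. Its supporting line is then dual to a point $o=(x_o,y_o)$. Let $\sigma(A)=\operatorname{sgn}(\ell_A(x_o)-y_o)$. If the frame separates $A$ and $D$, then $\sigma(A)\sigma(D)\le0$.

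Take $o$ as the origin and apply the standard projective map $(x,y)\mapsto(1/x,y/x)$ to $T$. The line $y=\mu x+\nu$ becomes $y=\nu x+\mu$, so the image of $\ell_A$ has a slope of sign $\sigma(A)$. The sign of a line at a point is multiplied by the known factor $\operatorname{sgn}x$. At most one point has $x=0$; set it aside and prescribe $A$ there in each of the three ways. Lemma 6, used with both orders of the lines, now gives $O(s\log s)$ certificates on $T$ that cover all pairs with $\sigma(A)\sigma(D)\le0$.

If $e$ lies on the vertical line $\mu=\mu_0$, let $\sigma(A)$ be the sign of the slope of $\ell_A$ minus $\mu_0$. Use the shear $(x,y)\mapsto(x,y-\mu_0x)$ to obtain the certificates. In this case put $x_o=+\infty$, and let the sign of an affine function at $x_o$ mean the sign of its slope.

Return to the original coordinates. A *guess* consists of a certificate, values $\sigma_1,\sigma_2$ for $\sigma(A),\sigma(D)$ with $\sigma_1\sigma_2\le0$, and a truth value for the statement $x_o<x_{t(A)}$. Each of $A$ and $D$ can be tested separately for consistency with a guess.

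Suppose both are consistent and $\kappa(A,D)$ is finite. Then $h=\ell_A-\ell_D$ is nonnegative at the abscissae of both anchors. So $H=\{x:h(x)<0\}$ is empty or an open half-line avoiding both. Every index $i$ with $A(i)<0<D(i)$ lies in $T$ and has $x_i\in H$. The sign of $h$ at $x_o$ is that of $\sigma_1-\sigma_2$, which gives two cases.

- If $\sigma_1\ge\sigma_2$, then $h$ is nonnegative at $x_o$. Such an index precedes the anchors exactly when $x_i<x_o$.
- If $\sigma_1<\sigma_2$, then $h$ is negative at $x_o$. Such an index precedes the anchors exactly when $x_o<x_{t(A)}$.

In either case the guess determines a set $I\subseteq T$ such that these indices precede the anchors exactly when they lie in $I$. Define
$$\psi_i(0,1)=\psi_i(-1,0)=-\infty,\qquad \psi_i(-1,1)=\chi_i\ \text{ if } i\in I,$$
and let $\psi_i$ be zero in all other cases. The infinite entries express precisely the cases in which $\kappa=-\infty$. So every pair consistent with the guess satisfies
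$$\kappa(A,D)=\sum_{i\in T}\psi_i(A(i),D(i)).$$

The certificate fixes one argument of each term. Let $u(A)$ be the sum of the terms whose second argument is fixed, and $v(D)$ the sum of the others. Set either function to $-\infty$ on sides inconsistent with the guess. Statements 1 and 2 follow.

Apart from tests taking constant time, each of $u$ and $v$ has the form $\sum_{i\in T}f_i(A(i))$, where violations of the certificate count as $-\infty$. As a line rotates about an anchor, there are $O(s)$ sign changes in all. We maintain the sum of the finite terms and the number of infinite ones. After sorting around each point once, this tabulates a pair $(u,v)$ in $O(s^2)$ time. □

**Theorem 1** *Given $n$ points in the plane with real weights and an integer $k\ge1$, we can find a convex $k$-gon of maximum bichromatic discrepancy in $O(kn^3\log^3n)$ deterministic time.*

**Proof** A polygon missing $S$ has discrepancy $0$, and polygons with only one chain were handled in §2. By Lemma 1, it remains to consider tight polygons with both chains.

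We may assume that the last upper line has smaller slope than the last lower line. Otherwise all upper slopes exceed all lower slopes, and the assumption holds after the reflection $x\mapsto-x$. We run the algorithm on both $S$ and its reflection.

*The algorithm.* For each frame of $S$, regard its set $T$ as a point set in its own right, with its own sides, frames and joints. Build $\Gamma^+$ and $\Gamma^-$ for $T$ and delete their sinks. Attach a fresh copy of $\mathrm{Out}(\preceq)$ to the sides of $\Gamma^+$, and a fresh copy of $\mathrm{Out}(\succeq)$ to the sides of $\Gamma^-$. Call the joints of these copies *final*.

An arc of the upper graph weighs the sum of $\chi_i$ over the indices at which it spells $0$ or $1$. An arc of the lower graph weighs minus the sum of $\chi_i$ over the indices at which it spells $1$.

For each pair $(u,v)$ of Lemma 7, proceed as follows. In the upper graph, keep only the source arcs leading to restrictions $A|_T$ of sides that belong to the frame and have finite $u(A)$. Add $u(A)$ to the weight of each such arc. Treat the lower graph in the same way with $v$.

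For every final joint and every $a\le k$, compute in each graph the heaviest walk to that joint with at most $a$ sides. Combine an upper walk with at most $a$ sides and a lower walk with at most $k-a$ sides that end at the same final joint. Return the heaviest combination over all choices.

*Every combination gives a $k$-gon of the stated weight.* The two walks describe chains $A_1,\dots,A_a$ and $D_1,\dots,D_b$ on $T$ with $a+b\le k$. At their final joint $(G,\tau)$ we have $A_a\preceq_\tau G\preceq_\tau D_b$, and both last anchors are at most $\tau$.

The first sides agree and are nonzero outside $T$, so $\kappa(A_1,D_1)$ is the same on $T$ as on $S$. By Lemmas 3, 4 and 7, the total weight is the right side of (3) for the point set $T$. By Lemma 5, it is the discrepancy of the polygon on $T$.

Realize the two first sides by their representatives for $S$, and the other sides by their representatives for $T$. Every point outside $T$ is strictly above both first lines or strictly below both, so it lies outside the polygon. The discrepancy on $S$ is therefore the same.

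*An optimal polygon is found.* Take a tight polygon satisfying the slope assumption, with first sides $A_1$ and $D_1$. By Lemma 2 some frame separates them. As just noted, all points of the polygon lie in the set $T$ of this frame. These include all anchors, so the polygon is also tight for $T$, and its lines form two chains on $T$.

Since the anchors lie in the polygon, $\kappa(A_1,D_1)$ is finite. Lemma 7 supplies a pair $(u,v)$ that allows these first sides. The last upper line minus the last lower line is a decreasing function that is nonnegative at both last anchors. So the two lines cross at or to the right of both anchors. Lemma 2, applied to $T$, supplies a final joint that both chains can reach. By Lemma 5, the resulting combination has the weight of the polygon.

*Running time.* For one frame, building and weighting the graphs takes $O(s^3\log^2s)$ time. Each of the $O(s\log s)$ pairs $(u,v)$ takes $O(ks^2\log^2s)$ time. By (2), the total is $O(kn^3\log^3n)$. □

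## 4 The maximum bichromatic discrepancy of unions of $k$-gons

When polygons overlap, their contributions are not additive, and all chains must be followed together. A sweep that keeps one top and one bottom edge for each of $m$ polygons was used for a different problem by Durocher, Keil, Mehrabi and Mondal ([DKMM]). It has $O(n^{4m})$ edge configurations in each of $n-1$ slabs. We use the same idea with the graphs of Lemma 4. Their nodes already carry times, so no factor is needed for the slab.

For a Boolean function $\phi$ of $m$ arguments, the *$\phi$-combination* of $P_1,\dots,P_m$ is the set of points $p$ with $\phi([p\in P_1],\dots,[p\in P_m])=1$. The union is the case in which $\phi$ is the disjunction.

**Theorem 2** *Let $m$ be a constant and $\phi$ a Boolean function of $m$ arguments. Given $n$ points in the plane with real weights and an integer $k\ge1$, we can find $m$ convex $k$-gons whose $\phi$-combination has maximum bichromatic discrepancy in $O(k^mn^{4m}\log^{4m}n)$ deterministic time. In particular, this holds for unions.*

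**Proof** Try all $2^m$ choices of which polygons miss $S$, setting the corresponding arguments of $\phi$ to $0$. By Lemma 1, every other polygon is described by an upper and a lower chain, one of which may be absent.

To allow an absent chain, add an arc from source to sink in each of $\Gamma^+$ and $\Gamma^-$. It carries the sign vector of a line above all of $S$ in $\Gamma^+$, and below all of $S$ in $\Gamma^-$. We must now choose $2m$ source-to-sink walks, two for each polygon, such that each pair visits at most $k$ sides. By Lemma 4, the symbols spelled at index $i$ determine which polygons contain $p_i$.

Call the nodes and arcs of the graphs *items*, and regard a walk as an alternating sequence of them. An arc from time $t$ to time $t'$ has the interval $(t,t']$. A node of time $t$ has the empty interval $(t,t]$. The number of items, and the number of pairs of consecutive items, is $N=O(n^2\log^2n)$.

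A *configuration* consists of one item for each walk, together with $m$ counters in $\{0,\dots,k\}$ for the sides visited so far. Initially all walks are at their sources. In one move, we select the walk whose interval has the smallest right end among those not yet at their sinks, breaking ties by index. We advance it to any next item, and increase its counter if that item is a side.

There are $O(k^mN^{2m})$ configurations and moves. They form an acyclic graph, because every cycle of $\Gamma^+$ or $\Gamma^-$ contains a side. Runs that end with all walks at their sinks correspond exactly to the admissible choices of $2m$ walks.

The *window* of a configuration extends from the largest left end of its intervals, exclusive, to the smallest right end, inclusive. The initial window is $(0,0]$. Suppose the current window is $(t,t']$ with $t\le t'$. The next move replaces an interval ending at $t'$ by one starting at $t'$. Every other interval starts at or before $t'$ and ends at or after $t'$. So the next window is $(t',t'']$ for some $t''\ge t'$. Consequently the windows of a complete run partition $(0,n+1]$.

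If a window contains an index, all $2m$ items are arcs, and the vectors they carry give the symbols spelled at that index. Define the value of a configuration as the total weight of the points in its window that these symbols place in the $\phi$-combination. The values along a run then sum to the discrepancy. A heaviest run gives optimal polygons.

It remains to compute a value in constant time. Consider all representatives and the two added lines. For each of them and each $j$, tabulate the weight of the points with index at most $j$ that lie strictly below the line. Also tabulate the crossing position of every non-parallel pair. This takes $O(n^4\log n)$ time.

Given a configuration, cut its window at the anchors and crossing positions of its $2m$ lines. Handle the indices at these positions individually. On each of the remaining $O(m^2)$ intervals, the lines have a fixed vertical order and contain no point of $S$. The points between two consecutive lines are classified alike, as are those above all the lines and those below all of them. The weight of each group follows from a constant number of table entries.

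So each value takes constant time for fixed $m$, and the total time is $O(k^mN^{2m})$. □

## 5 Future directions and open problems

Theorems 1 and 2 give proper agnostic learners for $k$-gons, and for unions of a constant number of them, in time polynomial in $k$ as well as in the accuracy and confidence parameters. We have proved no lower bounds, and we do not know whether the best triangle can be found in truly subcubic time for arbitrary weights.

For $m=1$, the certificates of Lemma 6 lower the exponent from $4$ to $3$. It is natural to ask whether the exponent $4m-1$ can be reached for all $m$. The obstacle is that the chains of overlapping polygons cannot be optimized one after the other. It would also be interesting to find an analogue of Lemma 6 for planes in three dimensions.

## References

[B] J.L. Bentley, Multidimensional divide-and-conquer. *Comm. of the ACM* 23 (1980), 214–229.

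[BDLPUV] C. Bautista-Santiago, J.M. Díaz-Báñez, D. Lara, P. Pérez-Lantero, J. Urrutia and I. Ventura, Computing optimal islands. *Oper. Res. Lett.* 39 (2011), 246–251.

[C] B. Chazelle, Cutting hyperplanes for divide-and-conquer. *Discrete Comput. Geom.* 9 (1993), 145–158.

[Chi] S. Chi, Finding largest convex and empty convex subsets in near-quadratic time. arXiv:2612.43442.

[DG] D.P. Dobkin and D. Gunopulos, Concept learning with geometric hypotheses. *8th Conf. on Computational Learning Theory* (1995).

[DGM] D.P. Dobkin, D. Gunopulos and W. Maass, Computing the maximum bichromatic discrepancy, with applications to computer graphics and machine learning. *JCSS* 52 (1996), 453–470.

[DKMM] S. Durocher, J.M. Keil, S. Mehrabi and D. Mondal, Bottleneck convex subsets: finding $k$ large convex sets in a point set. arXiv:2108.12464.

[EGR] T. Eden, L. Glinskih and S. Raskhodnikova, Fast agnostic learners in the plane. arXiv:2510.18057.

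[EORW] D. Eppstein, M. Overmars, G. Rote and G. Woeginger, Finding minimum area $k$-gons. *Discrete Comput. Geom.* 7 (1992), 45–58.

[F] P. Fischer, More or less efficient agnostic learning of convex polygons. *8th Conf. on Computational Learning Theory* (1995).

[FK] P. Fischer and S. Kwek, Minimizing disagreement for geometric regions using dynamic programming, with applications to machine learning and computer graphics. eCOLT report (1996). The bound is quoted from [EGR].

[GHPSS] E. Glazenburg, T. van der Horst, T. Peters, B. Speckmann and F. Staals, Robust bichromatic classification using two lines. arXiv:2401.02897.

[Ha] D. Haussler, Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Inf. and Comp.* 100 (1992), 78–150.

[KSS] M. Kearns, R.E. Schapire and L.M. Sellie, Toward efficient agnostic learning. *Machine Learning* 17 (1994), 115–141.

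[Y] M. Yannakakis, Expressing combinatorial optimization problems by linear programs. *JCSS* 43 (1991), 441–466.
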